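\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{The Capacity Region of a State-Dependent MAC With Delayed and Rate-Limited State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-user multiaccess channel with finite alphabets and independent states. Encoder 1 knows the states noncausally and has a common and an individual message. Encoder 2 has only the common message. Zaidi, Piantanida and Shamai found the capacity region when the states are identically distributed and Encoder 2 sees each of them exactly, one channel use late. We find it when Encoder 2 learns about the states over an arbitrary discrete memoryless link, from a causal observer that knows the common message. The delay of the link may be any fraction of the blocklength, and the state law may be piecewise constant in time. The characterization is single-letter, with one constraint on the individual rate for each pair of cut times. For the original model we prove two further results. First, forward decoding with unique decoding of the compression indices is optimal, with smaller auxiliary alphabets than were known. Second, output feedback to Encoder 1 can multiply the sum capacity by an arbitrarily large factor, although it has been stated to leave the region unchanged. That statement does hold when the input of Encoder 2 is a function of the output.
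\end{abstract}

\section{Introduction}

Past values of a memoryless state say nothing about its future, yet they can be useful in a multiple access channel (MAC). Lapidoth and Steinberg \cite{LS10} showed this by letting the encoders describe old states to the receiver, an idea that goes back to Dueck's work on feedback \cite{D80}; see also \cite{LSY10}. Zaidi, Piantanida and Shamai \cite{ZPS12,ZPS12b,ZPS13} obtained an exact capacity region of this kind. In their MAC, Encoder 1 knows both messages and the whole state sequence, Encoder 2 knows the common message and the past states, and the decoder has no state information. Somekh-Baruch, Shamai and Verd\'u \cite{SSV08} had earlier solved the case in which Encoder 2 knows nothing about the states. The closest single-user result is due to Steinberg \cite{St08}, whose decoder receives a rate-limited description of the states. The same message structure without noncausal knowledge is studied in \cite{ZS14}. Capacity regions with rate-limited \cite{CS05,PSS11} or delayed \cite{GPZ13} state information at the encoders are known for models in which the decoder has the states.

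The theorem of \cite{ZPS12} assumes that the states are identically distributed, that they reach Encoder 2 without loss, and that they do so after one channel use. In this paper we relax all three assumptions. An observer that knows the common message sees the states causally and talks to Encoder 2 over a noisy link of capacity $\rho$. The link has a delay of about $\tau n$ channel uses, where $n$ is the blocklength, and the state law is a step function of time. For finite alphabets, Theorem~\ref{thm:main} gives the capacity region for every $\rho\ge0$ and every $\tau\in[0,1]$. The regions of \cite{ZPS12} and \cite{SSV08} are its extreme cases. Between them, the largest individual rate can lie either above or below the time-sharing line.

We then settle two points raised in the long preprint \cite{ZPS12b} about the original model. It is suggested there that backward decoding is essential to the scheme based on Wyner-Ziv binning. Theorem~\ref{thm:forward} shows that forward decoding achieves the whole region. It is also stated there that the region does not change if Encoder 1 receives output feedback. Theorem~\ref{thm:feedback} gives a counterexample with an unbounded gain, and proves the statement when the input of Encoder 2 is a function of the output.

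\section{System Model and Definitions}

All alphabets are finite, logarithms are to base $2$, and $x^+=\max\{x,0\}$. The MAC is memoryless with law $W_{Y|X_1,X_2,S}$. A \emph{state profile} is a family $(Q_t)_{0<t\le1}$ of laws on $\mc S$ that is constant on each of finitely many intervals of the form $(t',t'']$. At blocklength $n$ the states are independent, with $S_i\sim Q_{i/n}$.

The observer is connected to Encoder 2 by a discrete memoryless channel with input $A$, output $Z$ and capacity $\rho$, which we call the \emph{link}. It is used once per use of the MAC. Its delay is an integer $d=d_n\ge1$, with $d_n/n\to\tau\in[0,1]$.

The common message $W_c$ and the individual message $W_1$ are uniform on sets of sizes $M_c$ and $M_1$, and we write $\bar W=(W_c,W_1)$. The two messages, the states, the noise of the link and the noise of the MAC are mutually independent.

\begin{definition}\label{def:code}
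A code of blocklength $n$ is a collection of maps that produce, for $i=1,\ldots,n$,
\begin{align*}
X_1^n&=\phi_1(W_c,W_1,S^n) &&\text{at Encoder 1},\\
A_i&=\chi_i(W_c,S^i) &&\text{at the observer},\\
X_{2,i}&=\phi_{2,i}(W_c,Z^{i-d}) &&\text{at Encoder 2},
\end{align*}
together with a decoder $\psi$. Here $Z^j$ is empty for $j\le0$. The error probability is $\Pr\{\psi(Y^n)\ne\bar W\}$.
\end{definition}

A pair $(R_c,R_1)$ of nonnegative rates is achievable if some sequence of codes has vanishing error probability, $\liminf\frac1n\log M_c\ge R_c$ and $\liminf\frac1n\log M_1\ge R_1$. The closure of the set of such pairs is the capacity region.

Suppose that $Q_t=Q$ for all $t$, that $d=1$, and that the link is noiseless with alphabet $\mc S$. The observer may then send $A_i=S_i$, from which Encoder 2 can compute whatever any other observer would have sent. This is the model of \cite{ZPS12}, and we call it the \emph{basic model}.

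\section{Discrete Memoryless Case}

\subsection{Capacity Region}

Let $\mc P(Q)$ be the set of laws of $(S,U,V,X_1,X_2,Y)$, with $U$ and $V$ finite, of the form
\[
Q(s)P(x_2)P(u,v,x_1|s,x_2)W_{Y|X_1,X_2,S}(y|x_1,x_2,s).
\]
To each such law we attach the quantities
\begin{align*}
F_1&=I(U;Y|V,X_2)-I(U;S|V,X_2),\\
F_2&=I(U,V;Y|X_2)-I(U,V;S|X_2),\\
F_3&=I(U,V,X_2;Y)-I(U,V,X_2;S),
\end{align*}
and their differences
\begin{align*}
\sigma&=F_1-F_2=I(V;S|X_2)-I(V;Y|X_2),\\
\lambda&=F_3-F_2=I(X_2;Y).
\end{align*}

Let $\Pi$ be the finite set of points of $[0,1]$ of the form $t+k\tau$, where $k$ is an integer and $t$ is $0$, $1$ or a jump of the profile. It divides $(0,1]$ into left-open intervals, called \emph{cells}. A \emph{plan} assigns to each cell one law in $\mc P(Q_t)$, where $Q_t$ is the state law on that cell. Under a plan, the five quantities above are step functions of time.

Define $\mc C(\tau,\rho)$ as the set of nonnegative pairs $(R_c,R_1)$ such that, for some plan and all $0\le a\le b\le1$,
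\begin{align}
R_1&\le\int_0^a\!F_1+\int_a^b\!F_2+\int_b^1\!F_3+\rho\,(b-a-\tau)^+,\label{eq:cut}\\
R_c+R_1&\le\int_0^1\!F_3.\label{eq:sum}
\end{align}
We call $(a,b)$ a \emph{cut}. The next proposition shows, in particular, that this is a finite-dimensional description.

\begin{proposition}\label{prop}
\begin{itemize}
\item[1.] It suffices to impose \eqref{eq:cut} for $a,b\in\Pi$.
\item[2.] Any law in $\mc P(Q)$ can be replaced by one with the same $F_1,F_2,F_3$ and with
\begin{equation}
|\mc U|\le|\mc S||\mc X_1|,\qquad|\mc V|\le|\mc S||\mc X_1|+1.\label{eq:card}
\end{equation}
\item[3.] Any law in $\mc P(Q)$ can be replaced by one with the same $F_2,F_3$ and with $\sigma$ changed to any prescribed value in $[0,\sigma^+]$.
\item[4.] For any weighted average over finitely many laws in $\mc P(Q)$, there is one law in $\mc P(Q)$ whose $F_1,F_2,F_3$ are at least the corresponding averages.
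\item[5.] The set $\mc C(\tau,\rho)$ is compact and convex.
\end{itemize}
\end{proposition}

\textbf{Proof:} Put $h=H(Y|U,V,X_2)+I(U,V,X_2;S)$. Since $X_2$ is independent of $S$,
\begin{equation}
\begin{aligned}
F_1&=H(Y|V,X_2)+I(V,X_2;S)-h,\\
F_2&=H(Y|X_2)-h,\qquad F_3=H(Y)-h.
\end{aligned}\label{eq:h}
\end{equation}

1. The lines $a\in\Pi$, $b\in\Pi$ and $b=a+\tau$ divide the triangle $0\le a\le b\le1$ into polygons, on each of which the right side of \eqref{eq:cut} is affine. Within $[0,1]$, the set $\Pi$ is closed under shifts by $\pm\tau$. Hence every vertex lies in $\Pi^2$.

2. By \eqref{eq:h}, it is enough to preserve the law of $(S,X_1,X_2)$ and the two differences $H(Y|T)-H(S|T)$ for $T=(U,V,X_2)$ and $T=(V,X_2)$. We use the support lemma \cite[App.~C]{EGK11}: the averages of $r$ continuous functions on a connected compact set of laws can be reproduced by a mixture of at most $r$ laws. First, for each $(v,x_2)$, apply it to the conditional laws of $(S,X_1)$ given $U$, preserving $|\mc S||\mc X_1|-1$ probabilities and the first difference. Then, for each $x_2$, apply it to the conditional laws of $(U,S,X_1)$ given $V$, preserving $|\mc S||\mc X_1|-1$ probabilities and both differences. Labels can be reused from one application to the next, because $U$ occurs in \eqref{eq:h} only together with $(V,X_2)$, and $V$ only together with $X_2$.

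3. Let $U'=(U,V)$. Let $V'$ equal $V$ with probability $\theta$ and an erasure symbol otherwise, the choice being independent of everything else. This preserves $F_2$ and $F_3$ and multiplies $\sigma$ by $\theta$.

4. Mix the laws according to a random index, and append the index to $V$. The index and $X_2$ are jointly independent of $S$, so the mixture lies in $\mc P(Q)$. Its $h$ and $F_1$ equal the averages. Its $H(Y|X_2)$ and $H(Y)$ are at least the averages, by concavity.

5. Compactness follows from part 2, and convexity from part 4. \qed

\begin{theorem}\label{thm:main}
For every finite-alphabet MAC, every piecewise constant state profile, every link of capacity $\rho$ and all delays $d_n\ge1$ with $d_n/n\to\tau\in[0,1]$, the capacity region for the codes of Definition~\ref{def:code} is $\mc C(\tau,\rho)$.
\end{theorem}

\begin{remark}\label{rem:special}
Let the states be i.i.d. If $\tau=0$, then $\Pi=\{0,1\}$ and the region is the union over $\mc P(Q)$ of
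\[
R_1\le\min\{F_1,\,F_2+\rho\},\qquad R_c+R_1\le F_3.
\]
Since $\sigma\le H(S)$, the term $F_2+\rho$ is redundant when $\rho\ge H(S)$. What remains is the region of \cite[Theorem~1]{ZPS12}, which we denote by $\mc C$. If instead $\rho=0$ or $\tau=1$, the cut $(0,1)$ gives $R_1\le\int F_2$. A constant $V$ is then optimal by Proposition~\ref{prop}, and we recover the region of \cite{SSV08}.
\end{remark}

\begin{remark}
Within a block, the scheme below superimposes Steinberg's combination \cite{St08} of Wyner-Ziv \cite{WZ76} and Gel'fand-Pinsker \cite{GP80} binning on a codeword of Encoder 2, with the three codebook layers of \cite{ZPS12}. Across blocks, the bin indices pass through two queues in tandem. Their throughput is a min-plus convolution, as in network calculus \cite{LT01}. The converse shows that no code beats this throughput, even one in which Encoder 2 does not decode the link output.
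\end{remark}

\textbf{Proof of Achievability:}

Fix a plan and a pair that satisfies \eqref{eq:cut} and \eqref{eq:sum}. Condition \eqref{eq:cut} says that $R_1\le\int_0^1F_2+\Phi$, where
\begin{equation}
\Phi=\min_{a\le b}\Big\{\int_0^a\sigma+\rho\,(b-a-\tau)^++\int_b^1\lambda\Big\}.\label{eq:phi}
\end{equation}
By part 3 of Proposition~\ref{prop}, we may assume that $\sigma\ge0$.

Fix $\gamma>0$ and an integer $B$, and use $B$ blocks of length $\ell=\lfloor n/B\rfloor$. Below, $\eta$ denotes quantities that are at most $\kappa(\gamma+1/B)$ for large $n$, with $\kappa$ depending only on the plan and on $\rho$. Block $j$ is \emph{active} if $[(j-1)/B,j/B]$ contains no point of $\Pi$. For large $n$, an active block lies in one cell and inherits its law. There are at most $2|\Pi|$ other blocks, and in them the MAC carries no information. Put $D=\lfloor\tau B\rfloor+2$. For large $n$, the link outputs of block $j$ are available to Encoder 2 when block $j+D$ starts.

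\textbf{Schedule:} Let $r=\lfloor\ell(\rho-\gamma)^+\rfloor$. For an active block, let
\[
p_j=\lceil\ell(\sigma_j+\gamma)\rceil,\qquad q_j=\lfloor\ell(\lambda_j-\gamma)^+\rfloor,
\]
and for any other block let $p_j=q_j=0$. A description of the states of block $j$ will take $p_j$ bits, the link will carry $r$ bits per block, and Encoder 2 will send $q_j$ bits in block $j$. Number the description bits consecutively and define
\begin{align*}
E_0(j)&=p_1+\cdots+p_j,\\
E_1(j)&=\min\{E_1(j-1)+r,\;E_0(j-1)\},\\
E_2(j)&=\min\{E_2(j-1)+q_j,\;E_1(j-D)\},
\end{align*}
all three being zero for $j\le0$. In block $j$, bits $E_1(j-1)+1,\ldots,E_1(j)$ are scheduled on the link, and bits $E_2(j-1)+1,\ldots,E_2(j)$ are scheduled at Encoder 2. The schedule is deterministic and respects all delays.

Let $j_2$ be the largest $j\in\{0,\ldots,B\}$ with $E_2(j)=E_1(j-D)$. Let $j_1$ be the largest $j\in\{0,\ldots,(j_2-D)^+\}$ with $E_1(j)=E_0(j-1)$. Unrolling the recursions gives
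\[
E_2(B)=E_0(j_1-1)+r\,(j_2-j_1-D)^++\sum_{j>j_2}q_j.
\]
Comparison with the cut $(j_1/B,j_2/B)$ in \eqref{eq:phi} yields $E_2(B)\ge n(\Phi-\eta)$.

Call an active block \emph{described} if $E_0(j)\le E_2(B)$. The described blocks account for the first $L$ description bits, where
\[
L\ge E_2(B)-\max_jp_j\ge n(\Phi-\eta).
\]
Only these $L$ bits are generated and sent. In every other active block, replace $U$ by $(U,V)$ and $V$ by a constant, so that $F_1$ becomes $F_2$. After this replacement, set $e_j=\lfloor\ell(F_{1,j}-\gamma)^+\rfloor$ in active blocks and $e_j=0$ elsewhere. Then
\begin{align*}
\sum_je_j&\ge n\Big(\int_0^1F_2-\eta\Big)+L\ge n(R_1-\eta),\\
\sum_j(e_j+q_j)-L&\ge n\Big(\int_0^1F_3-\eta\Big)\ge n(R_c+R_1-\eta).
\end{align*}

Block $j$ carries a string $\mu_j$ of $q_j$ bits, known to both encoders, and a string $\omega_j$ of $e_j$ bits, known to Encoder 1. The description bits occupy their scheduled positions in the strings $\mu_j$. The individual message occupies $\min\{\lfloor nR_1\rfloor,\sum_je_j\}$ positions of the strings $\omega_j$. The common message fills all remaining positions. The resulting rates are at least $R_1-\eta$ and $R_c-\eta$.

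\textbf{Codebook Generation:} On the link, use a code of $r$ bits per block with vanishing maximal error probability. For each active block, independently, generate the following, each codeword being drawn memorylessly.
\begin{itemize}
\item[1)] For each $\mu$, a codeword $\dv x_2(\mu)$ from $P_{X_2}$.
\item[2)] For each $\mu$, codewords $\dv v(\mu,k)$ from $P_{V|X_2}$, with $k\le\lceil2^{\ell(I(V;S|X_2)+\gamma/2)}\rceil$. Each gets an independent uniform label of $p_j$ bits. In a block that is not described, there is only one $k$ and no label.
\item[3)] For each $(\mu,k,\omega)$, codewords $\dv u(\mu,k,\omega,g)$ from $P_{U|V,X_2}$, with $g\le\lceil2^{\ell(I(U;S|V,X_2)+\gamma/2)}\rceil$.
\end{itemize}

\textbf{Encoding:} Typicality is that of \cite{EGK11}, with tolerances that increase from step to step and are small relative to $\gamma$. Let $\dv s$ be the state sequence of block $j$. Let $k_j$ be the first $k$ for which $\dv v(\mu_j,k)$ is jointly typical with $(\dv s,\dv x_2(\mu_j))$. Its label is the description of block $j$. Let $g_j$ be the first $g$ for which $\dv u(\mu_j,k_j,\omega_j,g)$ is jointly typical with these three sequences. A failed search returns the index $1$.

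By induction on $j$, the string $\mu_j$ is a function of $W_c$ and the states of earlier blocks. Encoder 1 can therefore compute everything in advance, and the observer can compute each description at the end of its block. The observer sends the scheduled bits over the link. Encoder 2 decodes them, assembles $\mu_j$ and sends $\dv x_2(\mu_j)$. Encoder 1 draws its input memorylessly from $P_{X_1|U,V,X_2,S}$.

\textbf{Decoding:} Since $B$ is fixed, the probability of a link error vanishes, so we analyze the system with an error-free link. The strings $\mu_j,\omega_j$ are independent of the states, noise and codebook of block $j$, and we condition on their values. By the law of large numbers, the covering lemma (used twice) and the conditional typicality lemma \cite[Chs.~2, 3]{EGK11}, the selected codewords and the block output $\dv y$ are jointly typical with probability tending to one. For wrong codewords we use the joint typicality lemma: a sequence drawn from $P_{T|T'}$ given $\dv t'$, conditionally independently of $\dv y$, is typical with $(\dv t',\dv y)$ with probability at most $2^{-\ell(I(T;Y|T')-\gamma/4)}$. Any step that has only one candidate is skipped.

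\noindent\underline{\textit{Step (a):}} In each active block, the decoder finds the unique $\mu$ for which $\dv x_2(\mu)$ is typical with $\dv y$. Some wrong $\mu$ passes with probability at most $2^{q_j-\ell(\lambda_j-\gamma/4)}$, which vanishes. The decoder now has all the descriptions.

\noindent\underline{\textit{Step (b):}} In each described block, it finds the unique $k$ that has the right label and for which $\dv v(\mu_j,k)$ is typical with $(\dv x_2(\mu_j),\dv y)$. If the search for $k_j$ succeeded and $k\ne k_j$, then deleting codeword $k$ would change neither the output nor the description. Given $\dv x_2(\mu_j)$, codeword $k$ and its label are independent of the output and description produced by the codebook without it. So some wrong $k$ passes with probability at most a constant times
\[
2^{\ell(I(V;S|X_2)+\gamma/2)-p_j-\ell(I(V;Y|X_2)-\gamma/4)}\le2^{-\ell\gamma/4}.
\]

\noindent\underline{\textit{Step (c):}} In each active block, it finds the unique $\omega$ for which some $\dv u(\mu_j,k_j,\omega,g)$ is typical with $(\dv x_2(\mu_j),\dv v(\mu_j,k_j),\dv y)$. Some wrong $\omega$ passes with probability at most a constant times
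\[
2^{e_j-\ell(F_{1,j}-3\gamma/4)}\le2^{-\ell\gamma/4}.
\]

The average error probability thus vanishes. Fixing the codebooks and the randomness of Encoder 1 gives deterministic codes. Finally, let $\gamma\to0$ and $B\to\infty$. \qed

\textbf{Proof of the Converse:}

We use the Csisz\'ar sum identity \cite{EGK11} in the following form. For any finite random variables $N,G_1,\ldots,G_n$,
\begin{equation}
\begin{aligned}
H(Y^n|N)=\sum_{i=1}^n\big[&H(Y_i|N,G^{i-1},Y_{i+1}^n)\\
&+I(G_i;Y_{i+1}^n|N,G^{i-1})\big].
\end{aligned}\label{eq:tel}
\end{equation}
Indeed, the $i$th summand equals $H(Y_i^n|N,G^{i-1})-H(Y_{i+1}^n|N,G^i)$. We apply \eqref{eq:tel} with a different sequence $G^n$ for each cut, and bound all the results with the same auxiliary variables. These extend the choice made in \cite{ZPS12b}:
\[
V_i=(W_c,S^{i-1},Z^{i-1},Y_{i+1}^n),\qquad U_i=W_1.
\]
The state $S_i$ is independent of $(\bar W,S^{i-1},Z^{i-1})$. Since $d\ge1$, the input $X_{2,i}$ is a function of $V_i$ and is independent of $S_i$. Also, $(U_i,V_i)$ does not depend on the noise of the MAC at time $i$. Hence the law at time $i$ lies in $\mc P(Q_{i/n})$. Denote its quantities by $h_i,F_{1,i},F_{2,i},F_{3,i}$.

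Encoder 2 may pass the noise of the link on to the receiver. To account for this, put
\begin{align}
\zeta_i&=I(Z_i;Y_{i+1}^n|\bar W,S^i,Z^{i-1})\nonumber\\
&=H(Z_i|A_i)-H(Z_i|U_i,V_i,S_i).\label{eq:zeta}
\end{align}
The second line holds because $A_i$ is a function of $(W_c,S^i)$ and the link is memoryless. With $N=\bar W$ and $G_i=(S_i,Z_i)$, identity \eqref{eq:tel} reads
\begin{equation}
H(Y^n|\bar W)=\sum_{i=1}^n(h_i+\zeta_i).\label{eq:HW}
\end{equation}
As $\zeta_i\ge0$, it follows from \eqref{eq:h} that
\begin{equation}
I(\bar W;Y^n)\le\sum_{i=1}^nF_{3,i}.\label{eq:nsum}
\end{equation}

Now fix integers $0\le a\le b\le n$, and apply \eqref{eq:tel} with $N=W_c$ and
\[
G_i=\begin{cases}(S_i,Z_i),&i\le a,\\ Z_i,&a<i\le b-d,\\ \text{a constant},&\text{otherwise}.\end{cases}
\]
We bound the $i$th summand in three ranges.

\emph{Range $i\le a$.} The summand equals
\[
H(Y_i|V_i)+I(V_i;S_i)+H(Z_i|A_i)-H(Z_i|V_i,S_i).
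\]
By \eqref{eq:h} and \eqref{eq:zeta}, this is at most $h_i+\zeta_i+F_{1,i}$.

\emph{Range $a<i\le b$.} Here $i-d\le\min\{i-1,b-d\}$, so $(W_c,G^{i-1})$ determines $X_{2,i}$. The entropy term is therefore at most $H(Y_i|X_{2,i})=h_i+F_{2,i}$. The information term vanishes if $i>b-d$. If $i\le b-d$, we use that $(W_c,G^{i-1},Y_{i+1}^n)$ is a function of $V_i$ to get
\begin{align*}
I(Z_i;Y_{i+1}^n|W_c,G^{i-1})&\le H(Z_i)-H(Z_i|U_i,V_i,S_i)\\
&=I(A_i;Z_i)+\zeta_i\le\rho+\zeta_i.
\end{align*}

\emph{Range $i>b$.} The summand is at most $H(Y_i)=h_i+F_{3,i}$.

Add these bounds and subtract \eqref{eq:HW}. Every $\zeta_i$ either cancels or is left with a negative sign, so
\begin{equation}
\begin{aligned}
I(W_1;Y^n|W_c)\le{}&\sum_{i\le a}F_{1,i}+\sum_{a<i\le b}F_{2,i}+\sum_{i>b}F_{3,i}\\
&+\rho\,(b-a-d)^+.
\end{aligned}\label{eq:ncut}
\end{equation}

For a sequence of codes with vanishing error probability, Fano's inequality bounds $\log(M_cM_1)$ and $\log M_1$ by the left sides of \eqref{eq:nsum} and \eqref{eq:ncut}, respectively, up to $o(n)$. For each cell, average the laws over the times $i$ with $i/n$ in that cell, using part 4 of Proposition~\ref{prop}, and then reduce the alphabets using part 2. This gives a plan for each large $n$. Taking $a=\lfloor nt\rfloor$ and $b=\lfloor nt'\rfloor$ with $t\le t'$ in $\Pi$, we see that this plan satisfies \eqref{eq:sum}, and \eqref{eq:cut} on $\Pi^2$, up to $o(1)$. A subsequence of the plans converges, and the limit satisfies these inequalities exactly. Part 1 of the proposition completes the proof. \qed

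\begin{remark}
The observer uses $W_c$ only to know which codeword Encoder 2 is sending. Hence the largest individual rate, attained at $R_c=0$, is the same for an observer that knows no message. We do not determine the whole region for such an observer.
\end{remark}

\subsection{Time Sharing Does Not Describe the Effect of Delay}

Let $C_1(\tau)$ be the largest individual rate when the link delivers the states themselves. One might guess that $C_1(\tau)=(1-\tau)C_1(0)+\tau C_1(1)$, which would make the answer a mixture of \cite{ZPS12} and \cite{SSV08}. The first two examples show that this fails in both directions.

Let $\mathbb G=\{0,1\}^m$ with bitwise addition. Let $X_1\in\mathbb G$, let $S$ be uniform on $\mathbb G$, and let $\Theta$ be a fair bit drawn by the channel. Put $Y'=(\Theta,X_1+\Theta S)$. For any $T$ such that $\Theta$ is independent of $(T,S,X_1)$, an argument familiar from \cite{KELW07} gives
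\begin{align}
I(T;Y')&\le m-\tfrac12H(X_1|T)-\tfrac12H(X_1+S|T)\nonumber\\
&\le\tfrac m2+\tfrac12I(T;S).\label{eq:dirt}
\end{align}
Condition on a value of $X_2$ for which the output is equivalent to $Y'$, and take $T=(U,V)$. Since $\sigma\le I(T;S)\le m$, the conditional quantities satisfy
\begin{equation}
F_2+\theta\sigma\le m\max\{\tfrac12,\theta\},\qquad0\le\theta\le1.\label{eq:gadget}
\end{equation}
The choice $V=S$, with $U=X_1$ uniform and independent of $(S,X_2)$, gives $F_2=0$ and $\sigma=m$. We call it the \emph{full description}.

\begin{example}[a long delay is almost free]\label{ex:free}
Let $\mc X_2=\mathbb G^2\cup\{*\}$. The output is $Y'$ if $X_2=*$, and $X_2$ otherwise. With $p=\Pr\{X_2=*\}$ we have $\lambda\le2m(1-p)+1$. Inputs other than $*$ contribute at most zero to $F_1$ and $F_2$. So \eqref{eq:gadget} gives $C_1(1)\le m/2$ and
\[
C_1(0)\le\max\big(F_2+\tfrac23\sigma+\tfrac13\lambda\big)\le\tfrac{2m+1}3.
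\]
For $\tau=1/3$, use $X_2=*$ with the full description on $(0,\frac23]$, and use $X_2$ uniform on $\mathbb G^2$ with constant $U,V$ afterwards. Then $F_2=0$ throughout and $\Phi=2m/3$. Thus $C_1(\frac13)\ge2m/3$, which exceeds the time-sharing value when $m\ge5$.
\end{example}

\begin{example}[a long delay removes almost all the gain]
Let $4$ divide $m$, and let $\mc X_2=\mathbb G\cup\{*\}$. The output is $(Y',X_2)$ if $X_2\in\mathbb G$, and the first $3m/4$ bits of $X_1$ if $X_2=*$. The full description with $X_2$ uniform on $\mathbb G$ gives $C_1(0)\ge m$, and $X_2=*$ gives $C_1(1)\ge3m/4$. For $\tau=1/2$, average the cuts $(\frac12,1)$ and $(0,\frac12)$ with weights $\frac34$ and $\frac14$:
\[
R_1\le\int_0^{1/2}\big(F_2+\tfrac34\sigma\big)+\int_{1/2}^1\big(F_2+\tfrac14\lambda\big).
\]
Given $X_2=*$, both $F_1$ and $F_2$ are at most $3m/4$. With \eqref{eq:gadget}, this bounds the first integrand by $3m/4$. With $p=\Pr\{X_2=*\}$, the second is at most
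\[
\tfrac34pm+\tfrac12(1-p)m+\tfrac14\big((1-p)m+1\big)=\tfrac{3m+1}4.
\]
Thus $C_1(\frac12)\le3m/4+1/8$, while the time-sharing value is at least $7m/8$.
\end{example}

\begin{example}[the order of the state laws matters]
In Example~\ref{ex:free}, let a second state component, rather than $X_2$, decide whether the output is $Y'$ or $X_2$. Take $\tau=0$. If the profile selects $Y'$ exactly on $(0,\frac23]$, the same plan achieves $R_1=2m/3$. If it selects $Y'$ exactly on $(\frac13,1]$, then $F_1\le0$ before time $\frac13$, and $F_3\le m/2$ afterwards by \eqref{eq:dirt}. The cut $(\frac13,\frac13)$ then gives $R_1\le m/3$.
\end{example}

\subsection{Backward Decoding is Not Needed}

The optimal schemes of \cite{ZPS12} decode either all blocks jointly or block by block backwards. In the version that decodes the compression indices uniquely, the bound on $|\mc U|$ is $(|\mc S||\mc X_1||\mc X_2|+2)|\mc S||\mc X_1||\mc X_2|$. Splitting the common message between the strings $\mu_j$ and $\omega_j$ allows the decoding order of Cover and El Gamal \cite{CG79}, and the alphabets \eqref{eq:card} suffice.

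\begin{theorem}\label{thm:forward}
In the basic model, the region $\mc C$ is exhausted by laws that satisfy \eqref{eq:card} and
\[
0\le I(V;S|X_2)-I(V;Y|X_2)\le I(X_2;Y).
\]
It is achieved by a scheme with Wyner-Ziv binning in which the compression index and the messages of block $j$ are decoded uniquely by the end of block $j+1$.
\end{theorem}

\textbf{Proof:} Suppose that $R_1\le F_1$ and $R_c+R_1\le F_3$. Use part 3 of Proposition~\ref{prop} to change $\sigma$ to $\min\{\sigma^+,\lambda\}$. The new $F_1$ is at least the smaller of the old $F_1$ and $F_3$, and hence at least $R_1$. Part 2 then reduces the alphabets without changing $\sigma$ or $\lambda$. This proves the first claim.

For the second, fix $\gamma>0$ and use the codebooks of Theorem~\ref{thm:main}, with every block active. If $\sigma\le3\gamma$, describe no block. Otherwise lower $\sigma$ by $3\gamma$, so that $p_j\le q_{j+1}$ for large $\ell$, and describe every block but the last. Encoder 2 sees the states of block $j$ itself, so it can place their description in $\mu_{j+1}$. The rates are counted as before, and the loss is $O(\gamma+1/B)$. Step (a) for block $j+1$ uses only the output of that block, and steps (b) and (c) for block $j$ can follow at once. \qed

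\subsection{Feedback to Encoder 1 Can Enlarge the Region}

We stay in the basic model, but now allow
\[
X_{1,i}=\phi_{1,i}(W_c,W_1,S^n,Y^{i-1}).
\]
Feedback does not increase the capacity of the single-user Gel'fand-Pinsker channel \cite{MW06}, and it is stated in \cite[Sec.~III-A, around Eq.~(15)]{ZPS12b} that it does not change $\mc C$ either. The converse above does not cover this case, because with feedback $Y_{i+1}^n$ depends on the noise at time $i$. The statement is in fact false in general.

\begin{theorem}\label{thm:feedback}
Consider the basic model with output feedback to Encoder 1 only.
\begin{itemize}
\item[1.] For all integers $k\ge2$ and $m\ge1$, there is a finite-alphabet channel on which $(R_c,R_1)=(0,m)$ is achievable with zero error, while every pair in $\mc C$ satisfies
\[
R_c+R_1\le m/k+\log k.
\]
\item[2.] If $X_2$ is a function of $Y$, the capacity region is $\mc C$.
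\end{itemize}
\end{theorem}

The gain in part 1 is already strict for $k=2$ and $m=3$. If $k$ is a power of two and $m=k\log k$, feedback multiplies the sum capacity by at least $k/2$.

\textbf{Proof:} 1. Let $S=(S^{(0)},S^{(1)},\ldots,S^{(k)})$ be uniform on $\mathbb G^{k+1}$. The inputs are $X_1=(X,J)\in\mathbb G\times\{1,\ldots,k\}$ and $X_2=(X_2^{(1)},\ldots,X_2^{(k)})\in\mathbb G^k$. The channel draws $\Theta$ uniformly from $\{1,\ldots,k\}$ and outputs $Y=(\Theta,Y^{(1)},Y^{(2)})$, where
\[
Y^{(1)}=X+S^{(\Theta)},\qquad Y^{(2)}=X_2^{(J)}+S^{(0)}.
\]

Let the individual message be $(w_1,\ldots,w_{n-1})\in\mathbb G^{n-1}$. For $i<n$, the encoders send
\begin{gather*}
X_i=w_i+S_{i+1}^{(0)},\qquad J_{i+1}=\Theta_i,\\
X_{2,i+1}=(S_i^{(1)},\ldots,S_i^{(k)}).
\end{gather*}
These three choices use noncausal knowledge, feedback and strictly causal knowledge, respectively. The remaining inputs are arbitrary. Then $Y_i^{(1)}+Y_{i+1}^{(2)}=w_i$, so the rate $m(n-1)/n$ is achieved with zero error.

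Now take any law in $\mc P(Q)$ and put $T=(U,V,X_2,J)$. Write $S'=(S^{(1)},\ldots,S^{(k)})$, $I_0=I(T;S^{(0)})$ and $I_1=I(T;S'|S^{(0)})$. The $k$ sums $X+S^{(\theta)}$, together with $X$, determine $S'$. Hence
\begin{align*}
\sum_{\theta=1}^kH(X+S^{(\theta)}|T,S^{(0)})&\ge H(S'|T,S^{(0)})-m\\
&=km-I_1-m.
\end{align*}
Given $T$, the variables $Y^{(2)}$ and $S^{(0)}$ determine each other. Also, $\Theta$ is independent of $(T,S,X)$. Therefore
\[
H(Y^{(1)},Y^{(2)}|T,\Theta)\ge(m-I_0)+\tfrac1k(km-I_1-m),
\]
and so
\[
I(T;Y)\le\tfrac mk+I_0+\tfrac1kI_1\le\tfrac mk+I(T;S).
\]
Since $I(U,V,X_2;Y)\le I(T;Y)$ and $I(T;S)\le I(U,V,X_2;S)+\log k$, we get $F_3\le m/k+\log k$.

2. Only the converse needs proof. Let $N$ be $W_c$ or $\bar W$, and put $N'=(N,X_2^n)$. The sequence $X_2^n$ is a function of $Y^n$, and it is also a function of $(N,S^n)$. Adding it to the conditioning thus lowers $H(Y^n|N)$ and $H(S^n|N)$ by the same amount, namely $H(X_2^n|N)$. Hence
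\begin{align*}
&H(Y^n|N)-nH(S)=H(Y^n|N')-H(S^n|N')\\
&=\sum_{i=1}^n\big[H(Y_i|N',Y^{i-1},S_{i+1}^n)-H(S_i|N',Y^{i-1},S_{i+1}^n)\big],
\end{align*}
because the $i$th summand equals $H(Y^i,S_{i+1}^n|N')-H(Y^{i-1},S_i^n|N')$. Take $V_i=(W_c,X_2^n,Y^{i-1},S_{i+1}^n)$ and $U_i=W_1$. Even with feedback, these do not depend on the noise at time $i$, and $X_{2,i}$ is independent of $S_i$. So the law at time $i$ lies in $\mc P(Q)$. By \eqref{eq:h}, the last identity gives
\[
I(W_1;Y^n|W_c)=\sum_iF_{1,i},\qquad I(\bar W;Y^n)\le\sum_iF_{3,i}.
\]
Fano's inequality and Proposition~\ref{prop} now place every achievable pair in $\mc C$. \qed

We leave open the capacity region with feedback for a general channel.

\end{document}
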